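# The Optimal Error of Online Quantum State Reconstruction from a Reused Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the best accuracy attainable by any online quantum state reconstruction algorithm is studied, with measurement back-action taken into account. A fixed ensemble of $N$ copies of a $d$-dimensional state of rank at most $r$ undergoes $T$ unknown unitary steps, and the state must be reported after each step. We construct a square-root feedback (SRF) algorithm whose expected normalized distance is at most
$$(1+o(1))\,\frac{2}{\pi^2}\,\frac{rd\,\ln^2T}{N},$$
and we prove that this is optimal, including the constant. Optimality holds against all quantum algorithms when $N=o(d^2)$. It also holds for larger $N$ if $r\ln^2T=o(d)$ and the ensemble must stay near its undisturbed trajectory. For collective weak measurement of a pure ensemble, with any feedback, the error is shown to be at least of order $\min\{1,d\sqrt T/N\}$. Finally, a dyadic refresh (DR) algorithm is shown to track any sequence of unknown channels with infidelity $O(d^2\ln^2T/N)$.

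## I. Introduction

Online quantum state reconstruction supplies the state estimate that a feedback controller needs while the system evolves. Its usual physical basis is continuous weak measurement (CWM) of an ensemble, introduced for tomography by Silberfarb, Jessen and Deutsch [1]. Cong and Qin [2] compared two algorithms that process such a record. For the normalized distance after $T$ sampling times, they gave the order $O(1/\sqrt T)$ for OPG-ADMM, and $O(1/T)$ plus a residual term for KF-QSE. Their analysis takes the noisy record as given. In an experiment, each entry of the record disturbs the copies that must produce all later entries. The underlying question is therefore how well a finite ensemble can be tracked for $T$ steps, whatever is measured.

For a static state, the optimal infidelity has order $rd/N$ [3], [4]. Spending a separate batch of copies at each step multiplies this by $T$. Reuse of an ensemble was studied for quantum clocks [5], reference frames [6] and successive observers [7]. In particular, Bartlett et al. found a lifetime quadratic in the size of the frame [6]. Cascaded ensembles are known to extend the interrogation time of atomic clocks [8]. Quantum tracking bounds are available for classical signals with a given stochastic prior [9], [10]. Online shadow tomography reuses copies many times, but of a fixed state [11]. To our knowledge, the optimal dependence on $T$ for a whole state under arbitrary unknown dynamics has not been determined.

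This paper shows that the cost of tracking is the factor $(\ln T/\pi)^2$. For the upper bound, each estimate is written back into the ensemble, and the unknown dynamics carries it to later times. The weights come from the square-root factorization used in private continual counting [12]. For the lower bound, we first show that no algorithm can locate the image of a subspace under one step too accurately. Hilbert's inequality then amplifies this one-step uncertainty by $(\ln T/\pi)^2$, as it does for the triangular projection [13]. We next prove that the usual collective form of CWM has a far shorter lifetime, and we give an algorithm for open systems based on the binary-tree counter [14].

## II. Preparation work

### A. Online quantum state reconstruction problem

There are $N$ systems of dimension $d$, called copies. Each starts in an unknown state $\rho_0^*$ of rank at most $r$. Between the sampling times $k-1$ and $k$, every copy undergoes the same unknown unitary $U_k$. The state to be reconstructed is
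$$\rho_k^*=V_k\rho_0^*V_k^\dagger,\qquad V_k=U_k\cdots U_1 .$$

An *algorithm* has a quantum memory of any size, on which $U_k$ does not act. At each time $k=0,\dots,T$, it applies an arbitrary instrument to the copies and the memory. For $k\ge1$ it outputs a density matrix $\rho_k$. Weak measurement, entangled measurement, feedback and re-preparation are all allowed.

The performance index is the normalized distance of [2],
$$D(\rho_k^*,\rho_k)=\|\rho_k^*-\rho_k\|_F^2/\|\rho_k^*\|_F^2\le 2r .$$
Let $\sigma_k$ be the state of a uniformly chosen copy just before $U_{k+1}$, averaged over measurement outcomes. The disturbance is $\Delta_k=1-F(\rho_k^*,\sigma_k)$, where $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. Define two loss functions and a scale:
$$R_1=\frac1T\sum_{k=1}^T\mathbb E\,D(\rho_k^*,\rho_k),\qquad R_2=\frac1T\sum_{k=0}^{T-1}\Delta_k,\qquad \Lambda=\frac{rd\ln^2T}{\pi^2N}.$$
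The letters $c,C$ denote positive absolute constants, which may change from line to line.

We identify $\mathbb C^d\otimes\mathbb C^r$ with $\mathbb C^{d\times r}$, so that $\Psi$ purifies $\rho$ when $\Psi\Psi^\dagger=\rho$. We use the random purification channel of Tang, Wright and Zhandry [15], stated in [4, Theorem 1.1]. For given $n,d,r$, this single channel maps $\rho^{\otimes n}$ to $\mathbb E\,|\Psi\rangle\langle\Psi|^{\otimes n}$ for every $\rho$ of rank at most $r$. Here $\Psi$ is a uniformly random purification of $\rho$.

### B. Online algorithm SRF

Put
$$c_n=4^{-n}\binom{2n}{n},\qquad \Gamma=\sum_{n=0}^{T-1}c_n^2,\qquad x=\frac{rd\,\Gamma^2}{N},\qquad \beta=x^{1/4},\qquad \alpha^2=\frac{N}{(1+\beta)^3\Gamma}.$$
The sequence $c_n$ decreases from $c_0=1$ and has generating function $(1-z)^{-1/2}$. Since $c_n^2\sim1/(\pi n)$, we have $\Gamma\sim(\ln T)/\pi$ and $x\sim\Lambda$ as $T\to\infty$.

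The memory holds a bosonic coherent state over $\mathbb C^d\otimes\mathbb C^r\otimes\mathbb C^T$. Its amplitude is a list $X=(X_1,\dots,X_T)$ of $d\times r$ matrices, called slots. We use three standard properties of coherent states.

- Heterodyne measurement of slot $m$ returns $X_m+\xi$ and leaves the other slots unchanged. The entries of $\xi$ are independent complex Gaussians of variance one.
- A displacement adds any known matrix to a slot.
- The boson number is Poisson with mean $\|X\|^2$. Given the value $n$, the state is $(X/\|X\|)^{\otimes n}$.

**Initialization.** Apply the random purification channel and regard its output as an $N$-boson state over $\mathbb C^{d\times r}$. Heterodyne it, and divide the outcome by $\sqrt N$ to obtain $Z_0$. Prepare $X_m=\alpha c_{m-1}Z_0$ for all $m$.

For $k=1,\dots,T$, perform the following steps.

**Step 1.** Measure the boson number $n$. If $n>N$, stop and give arbitrary outputs from then on. Otherwise, swap the $\mathbb C^d$ factors of the $n$ bosons into $n$ of the copies. Prepare the other copies in the state $Z_{k-1}Z_{k-1}^\dagger/\|Z_{k-1}\|_F^2$. After $U_k$ has acted, swap back.

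**Step 2.** Heterodyne slot $k$, reset it to the vacuum, and divide the outcome by $\alpha$ to obtain $Z_k$. Output the density matrix $\rho_k$ nearest to $Z_kZ_k^\dagger$ in Frobenius norm.

**Step 3.** Displace each slot $m>k$ by $\alpha(c_{m-k-1}-c_{m-k})Z_k$.

### C. Online algorithm DR

For open systems, replace $U_k$ by an arbitrary unknown channel $\Phi_k$, acting independently on each copy. Then $\rho_k^*=\Phi_k(\rho_{k-1}^*)$, with no restriction on rank.

Put $J=\lfloor\log_2T\rfloor+1$ and form groups $0,\dots,J-1$ of $n=\lfloor N/J\rfloor$ copies each. To *read* a group, apply the estimator of [4]: purify with $r=d$, apply Hayashi's covariant pure-state measurement [16], and trace the purifying factor out of the estimate.

At time $0$, read one group to obtain $\rho_0$, and prepare all groups in $\rho_0$. At time $k$, let $2^j$ be the largest power of two dividing $k$. Read group $j$ to obtain $\rho_k$, and prepare groups $0,\dots,j$ in $\rho_k$.

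## III. Main results

### A. Optimal tracking error

**Theorem 1.** Suppose that $T\to\infty$, $\Lambda\to0$ and $\ln T\le d$. Uniformly in $k$, in $\rho_0^*$ and in the unitaries, the SRF algorithm satisfies
$$\mathbb E\,D(\rho_k^*,\rho_k)\le(2+o(1))\Lambda,\qquad \Delta_k\le(1+o(1))\Lambda .$$
The first bound also holds in closed loop, where $U_k$ may depend on the earlier estimates.

Write $\bar R_1,\bar R_2$ for the averages of $R_1,R_2$ over independent Haar-distributed $U_1,\dots,U_T$.

**Theorem 2.** Let $T\ge2$ and $1\le r\le d/2$. Let $\rho_0^*=\Pi/r$, where $\Pi$ is a known projection of rank $r$. Every algorithm satisfies the following.

(a) $\bar R_1\ge c\min\{1,\ \Lambda,\ \Lambda d^2/N\}$.

(b) If $T\to\infty$, $\Lambda\to0$, $r=o(d)$ and $N\bar R_2=o(d^2)$, then $\bar R_1\ge(2-o(1))\Lambda$.

(c) Let $0<\delta\le1$, $N\le d^2$ and $\ln T\le d$. Some sequence with $\|U_k-I\|\le\delta$ for all $k$ gives $R_1\ge c(\delta)\min\{1,\Lambda\}$, where $c(\delta)>0$ depends only on $\delta$.

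**Corollary.** Suppose that $T\to\infty$, $\Lambda\to0$ and $r\ln^2T=o(d)$. Then
$$\inf_{\text{algorithms}}\ \sup_{\rho_0^*,\,U_1,\dots,U_T}\max\{R_1,R_2\}=(1+o(1))\,\frac{2}{\pi^2}\,\frac{rd\ln^2T}{N}.$$
If $N=o(d^2)$, the same formula holds for $R_1$ alone.

Indeed, $R_2\le2\Lambda$ implies $NR_2=o(d^2)$, and so does $N=o(d^2)$. In both cases Theorem 2(b) matches Theorem 1.

### B. Collective measurement and open systems

Call an algorithm *collective* if the copies are supported in the symmetric subspace $\mathrm{Sym}^N\mathbb C^d$ whenever a step $U_k$ acts. For a pure initial state, this class includes CWM of any sums $\sum_iM^{(i)}$ of identical one-copy observables. The strengths may be adaptive, identical feedback unitaries may be applied to the copies, and the record may be processed in any way.

**Theorem 3.** Let $r=1$, $N\ge d\ge3$ and $T\ge4$. Every collective algorithm satisfies
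$$\bar R_1\ge c\min\{1,\ d\sqrt T/N\}.$$

**Theorem 4.** Let $N\ge J$. For every initial state and every sequence of channels, including a sequence chosen in closed loop, the DR algorithm satisfies
$$\mathbb E\,[1-F(\rho_k^*,\rho_k)]\le J(J+1)\,d^2/N,\qquad 1\le k\le T .$$

## IV. Proof of the theorems

Symbols introduced in a subsection are local to it.

### A. Proof of Theorem 1

Lemma 1 solves the error recursion exactly for an ideal version of SRF, which has as many copies as it needs and never stops. We then bound the probability of stopping, the error and the disturbance.

Measuring the boson number and forgetting it is the same channel as multiplying $X$ by a uniform random phase. In the ideal version, Step 1 therefore multiplies every slot by $e^{i\varphi_k}U_k$, with independent uniform $\varphi_k$. Absorb these phases into $V_k$, which does not change $\rho_k^*$, and put $W_k=V_k^\dagger Z_k$.

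**Lemma 1.** There are independent standard complex Gaussian matrices $g_j$, independent of the initialization, such that
$$W_k=W_0+\alpha^{-1}\sum_{j=1}^kc_{k-j}\,g_j. \tag{1}$$
After time $k$, each slot $m>k$ has the form
$$X_m=\alpha c_{m-k-1}V_k\overline W_m, \tag{2}$$
where $\overline W_m$ is a convex combination of $W_0,\dots,W_k$ with deterministic weights.

**Proof.** By induction, after time $k$,
$$V_k^\dagger X_m=\alpha\Big(c_{m-1}W_0+\sum_{j=1}^k(c_{m-j-1}-c_{m-j})W_j\Big).$$
The coefficients are nonnegative and sum to $c_{m-k-1}$, which gives (2).

Let $\xi_k$ be the heterodyne noise at time $k$, and put $g_k=V_k^\dagger\xi_k$. The matrix $V_k$ is determined before $\xi_k$ is drawn. Hence the $g_k$ are independent standard Gaussians, even in closed loop. Step 2 gives
$$W_k=c_{k-1}W_0+\sum_{j=1}^{k-1}(c_{k-j-1}-c_{k-j})W_j+g_k/\alpha .$$
Equivalently, $\sum_{j=1}^kc_{k-j}(W_j-W_{j-1})=g_k/\alpha$. The convolution of $(c_n)$ with itself is the constant sequence $1$, so convolving once more gives (1). ∎

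Condition on the random purification $\Psi$. Heterodyning $\Psi^{\otimes N}$ gives an outcome $z$ with density proportional to $e^{-\|z\|^2}|\langle z,\Psi\rangle|^{2N}$. After absorbing a phase into $\Psi$,
$$\sqrt N\,W_0=\|g'\|\Psi+g'',$$
where $g'$ and $g''$ are independent standard Gaussians in $\mathbb C^{N+1}$ and $\Psi^\perp$, respectively.

Put $v=\Gamma/\alpha^2+1/N$, so that $rdv\sim x$. By (1),
$$W_k=(1+s)\Psi+h .$$
Here $h$ is an isotropic complex Gaussian in $\Psi^\perp$ with variance at most $v$ per coordinate. The scalar $s$ is independent of $h$ and satisfies $\mathbb E|s|^4\le Cv^2$. In particular,
$$\mathbb E\|W_k-\Psi\|_F^2\le(rd+C)v=(1+o(1))x. \tag{3}$$

*Stopping.* The norm $\|W_k-\Psi\|_F$ is a $C\sqrt v$-Lipschitz function of standard Gaussians, and its mean is $o(\beta)$. It therefore exceeds $\beta$ with probability at most $e^{-c\beta^2/v}$.

If all earlier $W_j$ have norm at most $1+\beta$, then (2) gives $\|X\|^2\le N/(1+\beta)$. The Poisson number then exceeds $N$ with probability at most $e^{-c\beta^2N}$. Since $N\ge1/v$, the probability $q$ of ever stopping satisfies
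$$q\le2(T+1)e^{-c\,rd/\sqrt x}=o(x/r).$$
The last step uses $\ln T\le d$. The real and ideal versions agree until stopping.

*Error.* Expand
$$W_kW_k^\dagger-\rho_0^*=(|1+s|^2-1)\rho_0^*+\big[(1+s)\Psi h^\dagger+(1+\bar s)h\Psi^\dagger\big]+hh^\dagger .$$
The matrix $h$ is a conditional expectation of a $d\times r$ Gaussian matrix with independent entries of variance $v$. Jensen's inequality gives
$$\mathbb E\|h\Psi^\dagger\|_F^2\le dv,\qquad \mathbb E\|hh^\dagger\|_F^2\le dr(d+r)v^2 .$$
By circular symmetry of $h$, the two bracketed terms are orthogonal in expectation. Projection onto the density matrices does not increase the error, and $\|\rho_0^*\|_F^2\ge1/r$. Thus, in the ideal version,
$$(\mathbb E D)^{1/2}\le C\sqrt v+(1+C\sqrt v)\sqrt{2rdv}+\sqrt2\,rdv=(1+o(1))\sqrt{2x}.$$
Stopping adds at most $2rq=o(x)$ to $\mathbb ED$.

*Disturbance.* In the ideal version, a copy that carries a boson has the purification $X/\|X\|$. Define $X^0$ by replacing each $\overline W_m$ in (2) by $\Psi$. Then $X^0/\|X^0\|$ purifies $\rho_k^*$. By Uhlmann's theorem, the infidelity of that copy is at most $\|X-X^0\|^2/\|X^0\|^2$, whose mean is bounded by (3). Each remaining copy has infidelity at most $\|W_k-\Psi\|_F^2$.

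Concavity of $F$ in one argument now gives $\Delta_k\le(1+o(1))x$ in the ideal version. Stopping moves $\sigma_k$ by at most $q$ in trace distance, and hence by at most $\sqrt{2q}$ in the metric $\sqrt{1-F}$. Since $x\sim\Lambda$, both claims follow. ∎

### B. Proof of Theorem 2

Lemma 2 bounds the concentration of a polynomial density on the unitary group. Lemma 3 compares averages of past and future estimates. Lemma 4 combines them, and the theorem follows by choosing parameters.

Let $\mathcal P$ be the space of polynomials in the entries $u_{ij}$ of a $d\times d$ matrix $u$, with the inner product of Haar measure on $U(d)$. Write $\partial_{ij}=\partial/\partial u_{ij}$. We use the following standard facts [17].

- There is an orthogonal decomposition $\mathcal P=\bigoplus_\lambda\mathcal P_\lambda$ over partitions $\lambda_1\ge\dots\ge\lambda_d\ge0$. Each $\mathcal P_\lambda$ is a tensor product of two irreducible $\mathfrak{gl}_d$-modules of highest weight $\lambda$.
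- The operators $E_{il}=\sum_ju_{ij}\partial_{lj}$ generate the action on the first factor, and $E'_{jm}=\sum_iu_{ij}\partial_{im}$ generate the action on the second. They satisfy $E_{il}^\dagger=E_{li}$ and $(E'_{jm})^\dagger=E'_{mj}$.
- In $\mathcal P_\lambda$, the total degree in any $a$ columns is at most $\lambda_1+\dots+\lambda_a$.
- Left and right translations and transposition preserve $\mathcal P_\lambda$. Multiplication by $\det u$ adds one to every $\lambda_i$.

**Lemma 2.** Let $t\ge2$ be an integer and let $p\in\mathcal P$ have norm one. Suppose that every $\lambda$ occurring in $p$ satisfies
$$\lambda_1+\dots+\lambda_a\le n,\qquad \sum_i\min\{1,\lambda_i/t\}\le s<d-b .$$
Let $P$ and $Q$ be projections with $\operatorname{rank}P\ge a\ge1$ and $\operatorname{rank}Q\le b$. Then both $\int|p|^2\|(I-Q)uP\|_F^2$ and $\int|p|^2\|Pu(I-Q)\|_F^2$ are at least
$$\gamma=\frac{(d-b-s)^2}{(\sqrt t+\sqrt{t+d})^2}\cdot\frac{a^2}{n+a(d+t)}. \tag{4}$$

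For $a=b=1$ and a suitable $t$, this has the order of Chen's upper bound for inverse-free state estimation [18]. Our argument needs the leading constant and validity for every polynomial density.

**Proof.** By transposition, translation and monotonicity in $P$ and $Q$, it suffices to bound
$$e^2=\sum_{i>b,\ j\le a}\|u_{ij}p\|^2 .$$
Replace $p$ by $(\det u)^tp$. This leaves $|p|$ unchanged on $U(d)$. Since $\bar u_{ij}=(u^{-1})_{ji}$ there, $\bar u_{ij}p$ is now a polynomial in $(\det u)^{t-1}\mathcal P$.

Define self-adjoint matrices of operators on $\mathcal P\otimes\mathbb C^d$ by
$$L_{il}=E_{il},\qquad L'_{il}=d\delta_{il}+E_{li},\qquad H_{jm}=d\delta_{jm}+E'_{mj}.$$
In matrix notation, $L=u\,\partial^{\mathsf T}$ and $H=\partial^{\mathsf T}u$.

Their spectra follow from the Casimir value $\sum_i\lambda_i(\lambda_i+d+1-2i)$ and Pieri's rule. Tensoring with the dual defining representation shows that the eigenvalues of $L$ on $\mathcal P_\lambda\otimes\mathbb C^d$ lie among $\lambda_i+d-i$. Tensoring with the defining representation shows that those of $L'$ and $H$ lie among $\lambda_i+d+1-i$. Hence $L,H\ge t$ on $(\det u)^t\mathcal P$, while $L\ge1$ and $L'\ge t$ on $(\det u)^{t-1}\mathcal P$.

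Put $S=uH^{-1}$. Then
$$\partial^{\mathsf T}S=I,\qquad LS=u,\qquad u^\dagger S=H^{-1}.$$

*A commutator identity.* Fix $i,j$ and let $\phi$ be multiplication by $\bar u_{ij}$. Differentiating the inverse matrix gives $[\partial_{lm},\phi]=-\bar u_{lj}\bar u_{im}$. From $\partial^{\mathsf T}S=I$ we obtain
$$L(S\phi-\phi S)=-u[\partial^{\mathsf T},\phi]S .$$
The $(i',j')$ entry of the right side is
$$\sum_{m,l}u_{i'm}\bar u_{im}\bar u_{lj}S_{lj'}=\delta_{i'i}(H^{-1})_{jj'} .$$
Inverting $L$ gives, on $(\det u)^t\mathcal P$,
$$[S_{ij},\bar u_{ij}]=(L^{-1})_{ii}(H^{-1})_{jj}. \tag{5}$$
The two factors on the right are positive and commute.

*Lower bounds.* Put $\Theta=\sum_{j\le a}\langle p,(H^{-1})_{jj}p\rangle$. Jensen's inequality and the bound on column degrees give
$$\Theta\ge\sum_{j\le a}\frac1{\langle p,H_{jj}p\rangle}\ge\frac{a^2}{n+a(d+t)}. \tag{6}$$
The operator $\sum_i(L^{-1})_{ii}$ commutes with both group actions, so it is scalar on $(\det u)^t\mathcal P_\lambda$. Evaluate it on a highest-weight vector and apply Jensen's inequality. The scalar is at least $\sum_i(\lambda_i+t)^{-1}\ge(d-s)/t$. Each $(L^{-1})_{ii}$ is at most $1/t$, so (5) yields
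$$\sum_{i>b,\ j\le a}\langle p,[S_{ij},\bar u_{ij}]p\rangle\ge\frac{d-b-s}{t}\,\Theta. \tag{7}$$

*Upper bounds.* Unitarity of $u$ gives
$$\sum_{i\le d,\ j\le a}\|S_{ij}p\|^2=\sum_{j\le a}\langle p,(H^{-2})_{jj}p\rangle\le\Theta/t. \tag{8}$$
The relations $[E_{il},S_{lj}]=S_{ij}$ and $LS=u$ imply $\sum_lS_{lj}L'_{li}=u_{ij}$. With $\zeta_j=(\bar u_{lj}p)_l$, it follows that $S_{ij}^\dagger p=(L'^{-1}\zeta_j)_i$. Therefore
$$\sum_i\|S_{ij}^\dagger p\|^2\le\frac1t\langle L'^{-1}\zeta_j,\zeta_j\rangle=\frac1t\sum_i\langle p,S_{ij}\bar u_{ij}p\rangle\le\frac1t\Big(1+\frac dt\Big)\langle p,(H^{-1})_{jj}p\rangle. \tag{9}$$
The last step uses (5) and $u^\dagger S=H^{-1}$.

Each term in (7) equals $\langle S_{ij}^\dagger p,\bar u_{ij}p\rangle-\langle u_{ij}p,S_{ij}p\rangle$. By Cauchy–Schwarz, (8) and (9),
$$\frac{d-b-s}{t}\,\Theta\le e\sqrt{\Theta/t}\,\big(1+\sqrt{1+d/t}\big).$$
Together with (6), this gives $e^2\ge\gamma$. ∎

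Lemma 2 extends to vector-valued polynomials by summing over coordinates.

For an integer $1\le M\le T/2$, define weights that sum to one:
$$w_n=\frac1\kappa\Big(\frac1{n-\frac12}-\frac1M\Big),\qquad \kappa=\sum_{n=1}^M\Big(\frac1{n-\frac12}-\frac1M\Big)\ge\max\{1,\ln M\}.$$

**Lemma 3.** (i) Let $G_1,\dots,G_T$ be matrices. For $M<k\le T-M+1$, put $G_k^-=\sum_{n=1}^Mw_nG_{k-n}$ and $G_k^+=\sum_{n=1}^Mw_nG_{k+n-1}$. Then
$$\sum_k\|G_k^+-G_k^-\|_F^2\le\frac{\pi^2}{\kappa^2}\sum_{l=1}^T\|G_l\|_F^2 .$$

(ii) Let $X,Y\succeq0$ and $0<y_-<y_+$. Let $P_\pm$ and $Q_\pm$ be the spectral projections of $X$ and $Y$, respectively, on $(y_\pm,\infty)$. Then
$$\|X-Y\|_F^2\ge(y_+-y_-)^2\big(\|(I-Q_-)P_+\|_F^2+\|Q_+(I-P_-)\|_F^2\big).$$

**Proof.** (i) Extend $G$ by zero. The map $G\mapsto G^+-G^-$ is a convolution whose multiplier has modulus $2|\sum_nw_n\sin((n-\frac12)\theta)|$. The function $\kappa\sum_nw_n\sin((2n-1)y)$ is a Fejér mean of the square wave $\frac\pi2\operatorname{sgn}(\sin y)$. Its modulus is thus at most $\pi/2$, and Parseval's identity gives the claim.

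(ii) Write $X=\int_0^\infty P_y\,dy$ and $Y=\int_0^\infty Q_y\,dy$, using the spectral projections on $(y,\infty)$. Then
$$\|X-Y\|_F^2=\iint\operatorname{tr}(P_y-Q_y)(P_z-Q_z)\,dy\,dz .$$
The integrand is symmetric. For $y\le z$ it equals $\operatorname{tr}P_z(I-Q_y)+\operatorname{tr}Q_z(I-P_y)\ge0$. Restrict the integral to $[y_-,y_+]^2$ and use the nesting of the projections. ∎

To cover part (c), let the $U_k$ be independent with density proportional to $|\det(I+U)|^{2h}$, where $h\ge0$ is an integer. In the rest of this subsection, bars denote averages under this law. The case $h=0$ is Haar measure.

**Lemma 4.** Let $0<\eta\le\frac14$, $a=\lceil(1-\eta)r\rceil$, $b=\lfloor(1+\eta)r\rfloor$ and $n=N+ah$, and let $t\ge2$ be an integer. Make either of the following choices:

- (A) $s=(N+dh)/t$ and $\vartheta=0$;
- (B) $h=0$, $s=b+r+m/t$ and $\vartheta=N\bar R_2/m$, for any $m>0$.

If $s<d-b$, then every algorithm satisfies, with $\gamma$ as in (4),
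$$\bar R_1\ge\frac{2\kappa^2}{\pi^2}(1-2\eta)^2\,\frac\gamma r\Big(1-\frac{2M-1}T-\frac{2\bar R_1}{\eta^3}-\vartheta\Big). \tag{10}$$

**Proof.** *The posterior of one step.* We use the polynomial method [19]. Dilate all instruments to isometries. The final state vector is then a polynomial in the entries of the unitaries, homogeneous of degree $N$ in each $U_k$.

Decompose this vector over the record $\omega=(\rho_1,\dots,\rho_T)$. The law of $\omega$ is $\|p_\omega(U_1,\dots,U_T)\|^2\mu(d\omega)$. Here $\mu$ does not depend on the unitaries, and $p_\omega$ is a vector-valued polynomial of the same degrees.

Let $\mathcal F_k$ be generated by $\omega$ and all $U_l$ with $l\ne k$. Given $\mathcal F_k$, the Haar density of $U_k$ is $\|p\|^2$, where $p$ is $\det(I+u)^h$ times a polynomial of degree $N$. Only partitions with $\lambda_1\le h$ occur in $\det(I+u)^h$, since $\det(I+u)=\sum_j\operatorname{tr}\wedge^ju$. Hence every $\lambda$ in $p$ satisfies $\lambda_1+\dots+\lambda_j\le N+jh$ for all $j$. Under (A), Lemma 2 therefore applies to $p$.

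*Past and future estimates.* Put $G_l=V_l^\dagger\rho_lV_l-\rho_0^*$, so that $D(\rho_l^*,\rho_l)=r\|G_l\|_F^2$. For $M<k\le T-M+1$, define the density matrices
$$X=V_{k-1}(\rho_0^*+G_k^-)V_{k-1}^\dagger,\qquad Y=V_k(\rho_0^*+G_k^+)V_k^\dagger .$$
The matrix $X$ averages earlier estimates propagated forward to time $k-1$. The matrix $Y$ averages the current and later estimates propagated backward to time $k$. Neither propagation uses $U_k$, so both are $\mathcal F_k$-measurable.

Take $y_-=\eta/r$ and $y_+=(1-\eta)/r$, and let $P_\pm,Q_\pm$ be the spectral projections of $X,Y$. Lemma 3(ii), applied to $U_kXU_k^\dagger$ and $Y$, gives
$$r\|G_k^+-G_k^-\|_F^2\ge\frac{(1-2\eta)^2}r\Big(\|(I-Q_-)U_kP_+\|_F^2+\|Q_+U_k(I-P_-)\|_F^2\Big). \tag{11}$$

Call $k$ *good* if $P_+,Q_+$ have rank at least $a$ and $P_-,Q_-$ have rank at most $b$. This event belongs to $\mathcal F_k$.

Suppose that $r\|G_k^\pm\|_F^2<\eta^3$ for both signs. By the Hoffman–Wielandt inequality, fewer than $\eta r$ eigenvalues of each of $X,Y$ differ from those of $\rho_0^*$ by $\eta/r$ or more. Then $k$ is good. Markov's inequality and convexity give
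$$\sum_k\Pr(k\text{ is not good})\le2T\bar R_1/\eta^3 .$$

For good $k$, Lemma 2 bounds the conditional mean of the bracket in (11) below by $2\gamma$. Sum over the $T-2M+1$ values of $k$ and apply Lemma 3(i). This proves (10) under (A).

*Using the disturbance.* Assume (B) and let $k$ be good. Let $\Pi_{k-1}=r\rho_{k-1}^*$, and let $P^*$ project onto the sum of the ranges of $P_-$ and $\Pi_{k-1}$. Its rank is at most $b+r$.

Grade $p$ by its degree in the columns outside $P^*$, that is, by the action $u\mapsto u(P^*+e^{i\theta}(I-P^*))$. Both terms in the bracket of (11) are invariant under this action, so different degrees contribute without cross terms. In a component of degree at most $m$, every $\lambda$ satisfies $\sum_{i>b+r}\lambda_i\le m$. Lemma 2 applies to these components with $s=b+r+m/t$.

It remains to bound the weight of the other components. The degree operator for $I-P^*$ is at most the degree operator for $I-\Pi_{k-1}$. On the final state vector, the latter acts by inserting $\sum_i(I-\Pi_{k-1})^{(i)}$ just before $U_k^{\otimes N}$. All later operations are isometries, so its overall mean is
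$$N\,\mathbb E\operatorname{tr}(I-\Pi_{k-1})\sigma_{k-1}\le N\,\mathbb E\Delta_{k-1}.$$
By Markov's inequality, the discarded weights sum over $k$ to at most $TN\bar R_2/m$. This proves (10) under (B). ∎

**Proof of (b).** We may assume $\bar R_1\le2\Lambda=o(1)$. Fix a small $\eta$ and use (B) with
$$M=\lceil\eta T\rceil,\qquad t=\lceil\eta d\rceil,\qquad m=\eta^2d^2 .$$
Then $\vartheta=o(1)$, $d-b-s\ge(1-\eta)d-4r$ and $\kappa\ge(1-o(1))\ln T$. Also $rd=o(N)$, so
$$\gamma\ge(1-C\sqrt\eta-o(1))\,r^2d/N .$$
Now (10) gives $\bar R_1\ge(2-C\sqrt\eta-o(1))\Lambda$. Let $\eta\to0$. ∎

**Proof of (a).** Let $h=Kd$ for an integer $K\ge0$. Use (A) with
$$\eta=\tfrac14,\qquad M=\lceil T/4\rceil,\qquad t=d+8h+\lceil8N/d\rceil .$$
Then $s\le d/8$, $b\le5d/8$, $\kappa\ge c\ln T$ and
$$\frac\gamma r\ge\frac{c}{(1+K)^2}\cdot\frac{rd^3}{(N+d^2)(N+rd)} .$$
If $\bar R_1\le2^{-10}$, the last bracket in (10) is at least $1/8$. In all cases, therefore,
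$$\bar R_1\ge c(1+K)^{-2}\min\{1,\Lambda,\Lambda d^2/N\}. \tag{12}$$
Taking $K=0$ proves (a). ∎

**Proof of (c).** By Weyl's integration formula, an eigenangle of $U_k$, given the others, has density proportional to $\cos^{2h}(\theta/2)|g(e^{i\theta})|^2$. Here $g$ is a polynomial of degree $d-1$. Lagrange interpolation at $d$ equally spaced points of the arc $|\theta|\le\delta/2$, averaged over a shift, gives
$$\max_{|z|=1}|g(z)|^2\le(C/\delta)^{2d}\int_{|\theta|\le\delta/2}|g(e^{i\theta})|^2\,d\theta .$$
Since $\cos(\delta/2)/\cos(\delta/4)\le e^{-c\delta^2}$, it follows that
$$\Pr(\|U_k-I\|>\delta)\le(C/\delta)^{2d}e^{-c\delta^2Kd}.$$
We have $D\le2r$ and $T\le e^d$. Sequences containing such a step therefore contribute at most $(C/\delta)^{2d}e^{-c\delta^2Kd}$ to $\bar R_1$, after enlarging $C$.

For $N\le d^2$, the right side of (12) is at least $c(1+K)^{-2}/d$. Choose $K$, depending only on $\delta$, so that the contribution above is at most half the right side of (12) for every $d$. One of the remaining sequences satisfies (c). ∎

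### C. Proof of Theorem 3

We follow the component of the state in the adjoint representation, as is done for reference frames in [20]. Lemma 5 shows that an informative measurement must shrink this component. We then sum the losses over time.

Let $\mathcal V=\mathrm{Sym}^N\mathbb C^d$. Take an orthonormal basis $\tau_\nu$ of traceless Hermitian matrices, and put $J_\nu=\sum_i\tau_\nu^{(i)}$. On $\mathcal V$,
$$\sum_\nu J_\nu^2=\chi I,\qquad \chi=N(N+d)(d-1)/d\le2N^2 .$$
For an operator $K$ on $\mathcal V$, rescaled so that $\|K\|_F=1$, put
$$\delta_K=\frac1{2\chi}\sum_\nu\|[J_\nu,K]\|_F^2=1-\frac1\chi\sum_\nu\operatorname{tr}J_\nu KJ_\nu K^\dagger .$$
Let $1-e_K$ be the largest eigenvalue of the one-copy marginal $\varsigma_K$ of $K^\dagger K$.

**Lemma 5.** We have $0\le\delta_K\le3/2$. If $e_K\le1/4$, then
$$\delta_K\ge\frac{d^2}{36N(d+3Ne_K)} .$$

**Proof.** After vectorization, the map $K\mapsto\sum_\nu J_\nu KJ_\nu+(N^2/d)K$ is a sum of unnormalized maximally entangled projections. It is therefore positive semidefinite, and $1-\delta_K\ge-N^2/(d\chi)\ge-1/2$.

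Let $|1\rangle$ be a top eigenvector of $\varsigma_K$. For $j\ge2$, let $B_j$ be the sum of $|j\rangle\langle1|$ over the copies. Let $N_1$ count the copies in $|1\rangle$. On $\mathcal V$,
$$\sum_jB_j^\dagger B_j=N_1(N-N_1+d-1),\qquad \sum_jB_jB_j^\dagger=(N-N_1)(N_1+1).$$
Cyclicity of the trace gives
$$\|KB_j^\dagger\|_F^2-\|KB_j\|_F^2=\langle KB_j^\dagger,[K,B_j^\dagger]\rangle-\langle[K,B_j],KB_j\rangle .$$
Summed over $j$, the left side equals $N(d-1-de_K)\ge Nd/3$. By Cauchy–Schwarz, the right side sums to at most $\sqrt{2\chi\delta_K}\sqrt{N(d+3Ne_K)}$. Squaring proves the claim. ∎

Replace each estimate by the projection onto a top eigenvector. Its mean infidelity $\varepsilon_k$ is at most twice the original $\mathbb ED$. It suffices to bound $\varepsilon=T^{-1}\sum_k\varepsilon_k$ from below.

Let $\Omega_k$ be the state of the copies and memory just after $U_k$. Define a Hermitian operator on the memory by
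$$\mu_k=\frac{1}{N(1-1/d)}\sum_\nu\mathbb E\big[\operatorname{tr}(\tau_\nu\rho_k^*)\operatorname{tr}_{\mathcal V}(J_\nu\Omega_k)\big].$$
The operator $\sum_\nu\operatorname{tr}(\tau_\nu\rho_k^*)J_\nu$ has norm $N(1-1/d)$, so $m_k=\|\mu_k\|_1\le1$. The adjoint representation occurs exactly once in $\mathcal V\otimes\mathcal V^*$. Haar invariance of $U_k$ therefore gives
$$\mathbb E[\operatorname{tr}(\tau_\nu\rho_k^*)\,\Omega_k]=\frac{J_\nu\otimes\mu_k}{(N+d)\dim\mathcal V}. \tag{13}$$

Take the matrix elements of the Kraus operators at time $k$ between eigenvectors of $\mu_k$ and $\mu_{k+1}$. These are operators $K$ on $\mathcal V$. At time $T$ only $K^\dagger K$ will be used, and any output basis will do.

Give $K$ the weight $w_K=|\mu|\,\|K\|_F^2/\dim\mathcal V$, where $\mu$ is its input eigenvalue. Then $\sum_Kw_K=m_k$, with integrals in place of sums for continuous outcomes.

The definition of $\mu_{k+1}$ is unchanged when the common rotation $U_{k+1}$ is removed from the state and the copies. Thus (13) gives $m_{k+1}\le\sum_Kw_K|1-\delta_K|$. By Lemma 5,
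$$m_k-m_{k+1}\ge\sum_Kw_K\min\{\delta_K,\tfrac12\}. \tag{14}$$

If $\rho_K$ is the estimate attached to $K$, then (13) also gives
$$1-\frac1d-\varepsilon_k\le\sum_Kw_K\Big|\operatorname{tr}\rho_K\varsigma_K-\frac1d\Big|\le\sum_Kw_K\max\Big\{1-\frac1d-e_K,\ \frac1d\Big\}.$$
Since $d\ge3$,
$$\varepsilon_k\ge\tfrac23(1-m_k)+\sum_Kw_K\min\{e_K,\tfrac13\}. \tag{15}$$

Assume $\varepsilon\le1/32$. At least $T/2$ indices have $\varepsilon_k\le2\varepsilon$. At each of them, (15) gives $m_k\ge1-3\varepsilon$, and the operators with $e_K\le8\varepsilon$ have total weight at least $1/2$. Sum (14) up to the last such index and use Lemma 5:
$$3\varepsilon\ge\Big(\frac T2-1\Big)\frac{d^2}{72N(d+24N\varepsilon)} .$$
For $y=N\varepsilon/d$, this implies $y(1+24y)\ge T/864$. Hence $y\ge c\sqrt T$. ∎

### D. Proof of Theorem 4

We show that one reading loses only a small fraction of the fidelity with any fixed state, and then count the readings behind each estimate.

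On $\Psi^{\otimes n}$ in dimension $d^2$, Hayashi's estimate $\hat\Psi$ has mean fidelity $f=(n+1)/(n+d^2)$ [16]. Its law is invariant under the unitaries that fix $\Psi$, so
$$\mathbb E|\hat\Psi\rangle\langle\hat\Psi|\succeq f\,|\Psi\rangle\langle\Psi| .$$
Suppose that a group in the state $\tau^{\otimes n}$ is read, with output $\hat\tau$, and let $\sigma$ be any state. Given the random purification $\Psi$ of $\tau$, choose a purification $\Psi'$ of $\sigma$ with $|\langle\Psi',\Psi\rangle|^2=F(\sigma,\tau)$. By Uhlmann's theorem,
$$\mathbb EF(\sigma,\hat\tau)\ge\mathbb E|\langle\Psi',\hat\Psi\rangle|^2\ge fF(\sigma,\tau). \tag{16}$$

The group read at time $k$ was last prepared at time $k'=k-2^j$. Given the history, its state is $\tau^{\otimes n}$ with $\tau=\Phi_k\cdots\Phi_{k'+1}(\rho_{k'})$. Monotonicity of fidelity gives $F(\rho_k^*,\tau)\ge F(\rho_{k'}^*,\rho_{k'})$ for every history. By (16),
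$$\mathbb EF(\rho_k^*,\rho_k)\ge f\,\mathbb EF(\rho_{k'}^*,\rho_{k'}).$$

Passing from $k$ to $k'$ deletes one nonzero binary digit. Counting the initial reading, we obtain $\mathbb EF(\rho_k^*,\rho_k)\ge f^{J+1}$. Finally, $1-f\le d^2/(n+1)\le Jd^2/N$, which proves the theorem. ∎

## V. Numerical comparison

The table evaluates the factors through which $T$ enters the bounds. Its entries come from the formulas above; no simulation is reported.

| Method | Factor | $T=10^3$ | $T=10^6$ | $T=10^9$ |
|---|---|---|---|---|
| Separate batch at each step | $T$ | $10^3$ | $10^6$ | $10^9$ |
| Collective (lower bound, up to a constant) | $\sqrt T$ | 32 | $10^3$ | $3.2\times10^4$ |
| DR | $J(J+1)$ | 110 | 420 | 930 |
| SRF | $\Gamma^2$ | 10.7 | 29.9 | 58.7 |
| Leading term of the optimum | $(\ln T/\pi)^2$ | 4.8 | 19.3 | 43.5 |

For a pure state and a small target error $\varepsilon$, a collective algorithm lasts at most $O((\varepsilon N/d)^2)$ steps. In the regime of the Corollary, the optimal lifetime satisfies
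$$\ln T\sim\pi\sqrt{\frac{\varepsilon N}{2rd}} .$$

## VI. Conclusion

When the dynamics is unknown and back-action is included, the worst-case error of every online reconstruction algorithm grows with the tracking time. In the regime of the Corollary, its optimal value is asymptotic to $2rd\ln^2T/(\pi^2N)$, and SRF attains it. Collective weak measurement cannot reach this rate, however its record is processed.

The sharp result assumes ideal operations and large dimension. Two questions remain open here. One is the exact error for $N\gtrsim d^2$ when disturbance is unrestricted, where Theorem 2(a) gives only a lower bound. The other is whether the order in Theorem 4 is optimal for general channels.
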